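\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\begin{document}
\title{Delocalisation of the spectrum and the worst-case outage of LTI discrete channels with independent phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study circulant linear time invariant (LTI) channels whose taps have fixed amplitudes of total power one and independent uniform phases. We find the decay rate of the largest possible outage probability, over all block lengths and all power profiles, for a white Gaussian input. At signal to noise ratio $P\to\infty$ and rate $r\log P$, $0<r<1$, it equals $P^{-d(r)}$ up to a power of $\log P$, where $d(r)=\frac12(1-r)(\lfloor 1/r\rfloor+1)$. At fixed $P$ and rate $R\to0$ its logarithm is asymptotic to $-\log^2(1/R)/(2R)$. If the delays occupy at most a fraction $\beta$ of the block, the decay is polynomial in $P$ for $r>1-\beta$ and is $\exp(-\Theta(\log^2P))$ for $r<1-\beta$. For delay-Doppler channels the low rate law is unchanged, and $d(r)$ drops by at most $9/4$. The main tool is an inequality of Brascamp--Lieb type for the whole spectrum, with a constant independent of the positions of the taps.
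\end{abstract}

\begin{IEEEkeywords}
LTI channels, PI assumption, outage, diversity-multiplexing tradeoff, delocalisation.
\end{IEEEkeywords}

\section{\textbf{Introduction}}

Let $S$ be the cyclic shift of $\C^N$. An LTI discrete channel turns an input $\mathbf x\in\C^N$ into $\mathbf y=H\mathbf x+\omega$, where $\omega$ is standard complex white Gaussian noise and
\begin{equation}\label{channel}
H=\sum_{k=0}^{N-1}\alpha_kX_kS^k,\qquad \alpha_k\ge0,\quad \sum_k\alpha_k^2=1,\quad |X_k|=1.
\end{equation}
The summands are the \emph{taps}, and the deterministic vector $\alpha$ is the \emph{profile}. The following assumption of Bombar and Fish \cite{BF} is in force throughout.

\begin{mydef}[PI assumption]
Phase independence (PI) means that the $X_k$ are independent and uniform on the unit circle $\T$.
\end{mydef}

With a white Gaussian input of power $P$, and with $H$ known to the receiver, the mutual information in nats per sample is
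\[
I_P(H)=\frac1N\log\det(\Id+PH^*H).
\]
It is shown in \cite{BF} that $\E I_P(H)$ has a positive lower bound which depends only on $P$. This mean is an achievable rate when the phases are redrawn many times during a codeword. A time invariant channel draws them once, and then communication at rate $R$ is limited by the outage probability $\Prob(I_P(H)\le R)$. The guarantee that the PI assumption gives on its own is therefore
\[
\Pi(P,R)=\sup_{N,\alpha}\ \Prob\big(I_P(H)\le R\big).
\]
Our main result estimates $\Pi$ from both sides, uniformly in $P$ and $R$. Put
\[
R_q=\frac1q\log(1+qP),\qquad \Gamma=\frac{P}{e^R-1},\qquad \ell=\log\Gamma .
\]
The rates $R_1>R_2>\cdots$ tend to zero. The number $\Gamma$ is the power margin over a Gaussian channel of capacity $R$.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $P,R>0$ with $\ell\ge2$, let $q\ge2$ be an integer, and let $0<\eps<1$.
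\begin{enumerate}
\item[(a)] If $R_q\le(1-\eps)R$, then $\displaystyle \Pi(P,R)\ge\Big(\frac{\eps}{20\,\Gamma}\Big)^{q/2}$.
\item[(b)] If $R\le(1-\eps)R_{q-1}$, then $\displaystyle \Pi(P,R)\le\Big(\frac{C\ell^3}{\eps^2\,\Gamma}\Big)^{q/2}$.
\item[(c)] With no further condition, $\Pi(P,R)\le C\ell^2/\Gamma$.
\end{enumerate}
\end{thm}

Thus the worst outage probability is roughly $\Gamma^{-q/2}$ when $R$ lies between $R_q$ and $R_{q-1}$ and is not too close to either. Two limits follow, both with exact constants.

\begin{cor}\label{cor}
(a) Fix $0<r<1$ and let
\[
d(r)=\frac{1-r}{2}\Big(\Big\lfloor\frac1r\Big\rfloor+1\Big).
\]
There are $c_r,C_r>0$ such that for all large $P$
\begin{equation}\label{dmt}
c_rP^{-d(r)}\le\Pi(P,r\log P)\le P^{-d(r)}(\log P)^{C_r}.
\end{equation}
(b) For every fixed $P>0$,
\begin{equation}\label{low}
\log\Pi(P,R)=-(1+o(1))\,\frac{\log^2(1/R)}{2R}\qquad\text{as }R\to0 .
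\end{equation}
\end{cor}

In the language of Zheng and Tse \cite{ZT}, $d(r)$ is the worst-case diversity-multiplexing tradeoff under the PI assumption. For $r>1/2$ it coincides with the tradeoff $1-r$ of a single Rayleigh tap. It jumps at $1/2,1/3,\dots$, and it grows like $1/(2r)$ as $r\to0$, although nothing is assumed about the number of taps. The lower bounds come from $q$ equal and equally spaced taps, the extremal configuration in the uncertainty principle of Donoho and Stark \cite{DS}.

\begin{remark}
For $L$ independent Rayleigh taps, Grokop and Tse \cite{GT} found the tradeoff $L(1-r)$. Coronel and B\"olcskei \cite{CB} treated correlated Gaussian selective fading. These results concern a fixed Gaussian law. In \eqref{channel} the total power cannot fade, the taps lie on a torus, and the profile may depend on $P$. Sums of waves with fixed amplitudes have been studied as flat fading models, see \cite{RJ}. Bounds valid for all profiles are known for a single eigenvalue of $H$ \cite{BN,BF}, and for logarithmic moments of random Fourier series \cite{NNS}. We know of no earlier determination of the worst-case outage exponent.
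\end{remark}

A single eigenvalue cannot account for an unbounded $d(r)$. For two equal taps it falls below the noise level $P^{-1/2}$ with probability of order $P^{-1/2}$. We need a delocalisation theorem for all the eigenvalues together. They are the values of
\[
f(z)=\sum_k\alpha_kX_kz^k
\]
on the set $\T_N$ of $N$-th roots of unity.

\begin{thm}\label{BL}
Let $\Lambda$ be any set of $q\ge1$ indices with $\alpha_k>0$. Let $\psi:\R\to(0,\infty)$ be even, integrable, and non-increasing on $[0,\infty)$. Then
\[
\E\prod_{z\in\T_N}\psi\big(|f(z)|\big)^{q/N}\le\prod_{k\in\Lambda}\frac{2\|\psi\|_{L^1(\R)}}{\alpha_k\sqrt q}.
\]
\end{thm}

\begin{remark}
Theorem \ref{BL} is an analogue on the torus of the geometric Brascamp--Lieb inequality of Ball \cite{Ball}, in Barthe's continuous form \cite{Barthe}. The nonlinear inequality of \cite{BBBCF} is local and concerns a fixed finite family of maps, whereas we need a global bound that is uniform in $N$. Our proof samples frequencies from a determinantal process \cite{HKPV}. The same weights appear, through the Cauchy--Binet formula, in Ball's argument.
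\end{remark}

Part (c) of Theorem \ref{main} rests on the next result.

\begin{thm}\label{det}
There is an absolute constant $C$ such that $\E|\det H|^{-s/N}\le C(2-s)^{-2}$ for all $N$, all profiles and all $1\le s<2$.
\end{thm}

Equally spaced taps are spread over most of the block, so it is natural to ask what a shorter delay spread gains. Let $\Pi_\beta$ be defined like $\Pi$, using only profiles with $\alpha_k=0$ for $k>\beta N$.

\begin{thm}\label{spread}
Fix $\beta,r\in(0,1)$ with $r\ne1-\beta$. There are $c,C>0$, depending on $\beta$ and $r$, such that for all large $P$
\begin{align*}
P^{-C}&\le\Pi_\beta(P,r\log P)\le P^{-c}&&\text{if } r>1-\beta,\\
e^{-C\log^2P}&\le\Pi_\beta(P,r\log P)\le e^{-c\log^2P}&&\text{if } r<1-\beta .
\end{align*}
\end{thm}

Finally, we allow taps that do not commute. Consider
\begin{equation}\label{general}
H=\sum_k\alpha_kX_kU_k,\qquad U_k\text{ unitary on }\C^N,\quad \operatorname{tr}(U_k^*U_l)=0\text{ for }k\ne l,
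\end{equation}
with $\alpha$ and the $X_k$ as before. This includes \eqref{channel}. It also includes the delay-Doppler channels of \cite{FGHSS}, where the $U_k$ are time-frequency shifts. Let $\widetilde\Pi\ge\Pi$ be the supremum of the outage probability over all channels \eqref{general}.

\begin{thm}\label{nc}
Under the hypotheses of Theorem \ref{main}(b), with $q\ge3$,
\[
\widetilde\Pi(P,R)\le\Big(\frac{Ce^{3R}\ell}{\eps^2\,\Gamma}\Big)^{q/2},
\]
where $C$ is absolute. Consequently \eqref{low} holds for $\widetilde\Pi$, and $\widetilde\Pi(P,r\log P)\le P^{-d(r)+9/4+o(1)}$ as $P\to\infty$, for each $0<r<1$.
\end{thm}

\section{\textbf{LTI discrete channels with frozen phases}}

We write $\tau=\frac1N\operatorname{tr}$ and $\|A\|_2^2=\tau(A^*A)$, and we let $\nu$ be the uniform probability on $\T_N$. Every realisation of \eqref{general} has $\|H\|_2=1$. For the LTI channel,
\[
\int|f|^2d\nu=1,\qquad I_P(H)=\int\log(1+P|f|^2)\,d\nu .
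\]
Let $M=|\det H|^{1/N}=\exp\int\log|f|\,d\nu$. Convexity of $t\mapsto\log(1+Pe^t)$ gives
\begin{equation}\label{IM}
I_P(H)\ge\log(1+PM^2).
\end{equation}

For the operational meaning of outage see \cite{TV}. Two comments explain the definition of $\Pi$.
\begin{itemize}
\item The supremum is not an effect of short blocks. Multiplying $N$ and all the delays by the same positive integer does not change $I_P(H)$.
\item At high $P$ the white input loses little. For non-negative definite $A,B$ one has $\det(\Id+AB)\le\det(\Id+A)\det(\Id+B)$. Hence any input covariance $Q$ with $\tau(Q)\le P$, even one chosen with knowledge of $H$, satisfies
\[
\tau\log(\Id+HQH^*)\le I_P(H)+\tau\log(\Id+Q/P)\le I_P(H)+\log2 .
\]
The proof of the lower bound in \eqref{dmt} works equally for $R=r\log P-\log2$. So \eqref{dmt} also holds for the water-filling capacity of the realised channel.
\end{itemize}

\section{\textbf{On the outage of LTI channels under the PI assumption}}

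\subsection{\textbf{Preliminaries}}

Let $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$ be the ordered amplitudes, followed by zeros. We write $\E_n$ for conditional expectation given the phases of the $n$ largest taps, with ties broken in a fixed way. We read $\exp(-t/0)$ as $0$ for $t>0$. Separating large from small coefficients is a familiar device in small ball problems, see \cite{RV,BF}.

The following two lemmata are proved in the Appendix. The first is a form of the delocalisation theorem of \cite{BF} for profiles that are not too sparse.

\begin{lemma}\label{density}
If $\sum_k\alpha_k^2=1$ and $\alpha_{(1)}^2+\dots+\alpha_{(4)}^2\le49/50$, then $\sum_k\alpha_kX_k$ has a density on $\C$ bounded by an absolute constant $B$.
\end{lemma}

\begin{lemma}\label{conc}
Let $H$ be as in \eqref{general}, let $h:[0,\infty)\to\R$ be $\lambda$-Lipschitz, and put $J=\tau\, h(H^*H)$. For $t>0$,
\[
\Prob(J\le\E_nJ-t)\le\exp\Big(-\frac{t^2}{8\lambda^2\alpha_{(n+1)}^2}\Big).
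\]
\end{lemma}

\subsection{\textbf{Two bounds for a given profile}}

The first bound is effective when there are many large taps, and the second when there are few.

\begin{prop}\label{many}
For the channel \eqref{channel}, all $P,R>0$ and all $q\ge1$ with $\alpha_{(q)}>0$,
\[
\Prob(I_P(H)\le R)\le\prod_{k=1}^q\frac{24(1+R)}{\alpha_{(k)}\sqrt{q\Gamma}} .
\]
\end{prop}

\begin{proof}
Take $\psi(y)=(1+Py^2)^{-1/2-1/R}$. Substitute $\sqrt P\,y=\sinh t$ and use $\log\cosh t\ge\frac13\min(t^2,|t|)$ to get
\[
\sqrt P\,\|\psi\|_{L^1}=\int_\R(\cosh t)^{-2/R}dt\le\sqrt{3\pi R/2}+3R\le3(\sqrt R+R).
\]
The product under the expectation in Theorem \ref{BL} equals $e^{-q(1/2+1/R)I_P(H)}$. By Markov's inequality,
\[
\Prob(I_P(H)\le R)\le\prod_{k=1}^q\frac{6e(\sqrt R+R)e^{R/2}}{\alpha_{(k)}\sqrt{qP}} .
\]
It remains to note that $(\sqrt R+R)^2\le2R(1+R)$, that $Re^R\le(1+R)(e^R-1)$, and that $6e\sqrt2<24$.
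\end{proof}

\begin{prop}\label{few}
For any channel \eqref{general}, all $P>0$, $n\ge2$ and $0<\eps<1$,
\[
\Prob\big(I_P(H)\le(1-\eps)R_n\big)\le\exp\Big(-\frac{\eps^2}{32\,\alpha_{(n+1)}^2}\Big).
\]
\end{prop}

\begin{proof}
Write $H=A+G$, where $A$ consists of the $n$ largest taps, and put $\sigma=\|G\|_2$. By Cauchy--Schwarz, $\|A\|_{op}^2\le n(1-\sigma^2)$. Hence $\tau((A^*A)^2)\le n(1-\sigma^2)^2$.

Expand $\E_n\tau(H^*HH^*H)$. Terms with unequal numbers of $G$ and $G^*$ vanish by rotation invariance. There are four terms with one $G$ and one $G^*$, and in each of them these factors are cyclically adjacent. Since $\E G^*G=\E GG^*=\sigma^2\Id$, each contributes $\sigma^2(1-\sigma^2)$. Finally $\E\tau((G^*G)^2)=2\sigma^4-\sum_{k>n}\alpha_{(k)}^4$. Therefore
\begin{equation}\label{fourth}
\E_n\tau((H^*H)^2)\le 2+(n-2)(1-\sigma^2)^2\le n .
\end{equation}

The function $\phi(s)=s^{-1}\log(1+Ps)=\int_0^P(1+xs)^{-1}dx$ is positive, decreasing and convex, and $\phi(n)=R_n$. Put $a=-\phi'(n)$. As $s\phi(s)$ increases, we have $0<an\le R_n$. The tangent line at $n$ gives
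\[
\log(1+Ps)\ge h(s):=s\max(R_n+an-as,\,0).
\]
The function $h$ has Lipschitz constant $R_n+an\le2R_n$. For $J=\tau\,h(H^*H)$ we have $J\le I_P(H)$ and, by \eqref{fourth},
\[
\E_nJ\ge R_n+an-a\,\E_n\tau((H^*H)^2)\ge R_n .
\]
Apply Lemma \ref{conc} with $\lambda=2R_n$ and $t=\eps R_n$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{main}}}\label{mainproof}

\subsubsection{\textbf{The upper bounds}}
By \eqref{IM}, outage implies $M^2\le1/\Gamma$. Use Theorem \ref{det} with $s=2-2/\ell$:
\[
\Prob(M^2\le1/\Gamma)\le\Gamma^{-s/2}\,\E M^{-s}\le\frac{eC\ell^2}{4\Gamma}.
\]
This proves (c), and with it the case $q=2$ of (b).

Let $q\ge3$. If $\alpha_{(q)}^2\le\eps^2/(16q\ell)$, Proposition \ref{few} with $n=q-1$ bounds the outage probability by $e^{-q\ell/2}=\Gamma^{-q/2}$. Otherwise Proposition \ref{many} bounds it by
\[
\Big(\frac{96(1+R)\sqrt\ell}{\eps\sqrt\Gamma}\Big)^q .
\]
Since $R\le R_2$, we have $e^{2R}-1\le2P$, so $\Gamma\ge e^R/2$. Thus $1+R\le1+\log2+\ell\le2\ell$, and (b) follows.

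\subsubsection{\textbf{The lower bound}}
Take $N=q$ and $\alpha_k=q^{-1/2}$ for all $k$. Define $u,\delta>0$ by
\[
u=\frac{q}{q-1}(R-R_q)\ge\eps R,\qquad P\delta^2=e^u-1 .
\]
With probability $\min(1,\delta/\pi)^{q-1}$, every $X_k$ is within angle $\delta$ of $X_0$. The polynomial $f(z)-X_0q^{-1/2}\sum_kz^k$ agrees with $f$ on $\T_q\setminus\{1\}$. On our event, Parseval's identity for this polynomial gives $\sum_{z\ne1}|f(z)|^2\le(q-1)\delta^2$. Also $|f(1)|^2\le q$. By concavity,
\[
I_P(H)\le R_q+\frac{q-1}q\log(1+P\delta^2)=R .
\]
Now $e^{(q-1)u}=e^{qR}/(1+qP)$ and $1-e^{-u}\ge\eps(1-e^{-R})$. Moreover $1-e^{-R}\le P/(1+P)$, because $\Gamma\ge1$. Hence
\[
\delta^{2(q-1)}\ge\frac{\eps^{q-1}}{\Gamma^q}\cdot\frac{P}{(1+qP)(1-e^{-R})}\ge\frac{\eps^{q-1}}{q\,\Gamma^q}.
\]
Since $q\le2^q$ and $2\pi^2<20$, we obtain (a). \qed

\subsection{\textbf{Proof of Corollary \ref{cor}}}\label{corproof}

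For (a), take $R=r\log P$ and $q=\lfloor1/r\rfloor+1$, so that $\Gamma\sim P^{1-r}$. Since $R_q/R\to1/(qr)<1$, Theorem \ref{main}(a) applies with a fixed $\eps$ and gives the lower bound. If $q=2$, the upper bound is Theorem \ref{main}(c). If $q\ge3$, then $r\le1/(q-1)$ implies $R/R_{q-1}\le\log P/\log(2P)$. So Theorem \ref{main}(b) applies with $\eps=\log2/\log(2P)$.

For (b), we have $\ell\sim\log(1/R)$. Fix $a>0$ and take $q=\lceil a\ell/R\rceil$. Both $R_q$ and $R_{q-1}$ are asymptotic to $R/a$. With $\eps$ depending only on $a$, Theorem \ref{main}(a) applies if $a>1$, and Theorem \ref{main}(b) applies if $a<1$. In either case the logarithm of the bound is $-(a+o(1))\ell^2/(2R)$. Let $a\to1$. \qed

\subsection{\textbf{Proof of Theorem \ref{spread}}}

Throughout, $R=r\log P$ and $P$ is large in terms of $r$ and $\beta$.

\subsubsection{\textbf{The range $r>1-\beta$}}
The upper bound follows from \eqref{dmt}. For the lower bound, fix integers $j,N$ with $1-r<j/N\le\beta$. Take a polynomial $f_0$ of degree $j$ with $j$ distinct zeros in $\T_N$, normalised by $\int|f_0|^2d\nu=1$. Let $\alpha_k$ be the moduli of its coefficients. With probability at least $(\pi\sqrt P)^{-j-1}$, the phases of all non-zero taps are within angle $P^{-1/2}$ of those of $f_0$. Then $P|f|^2\le N$ at the $j$ zeros, and $|f|^2\le N$ everywhere. Thus $I_P(H)\le(1-j/N)\log P+O(1)\le R$.

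\subsubsection{\textbf{The lower bound for $r<1-\beta$}}
We use a binomial profile, as in an example of \cite{NNS}. Let $\Omega$ be the arc $|\arg z|\le\pi r/4$, and put
\[
\kappa=\cos\frac{\pi r}8,\qquad n=\Big\lceil\frac{\log P}{\log(1/\kappa)}\Big\rceil,\qquad \alpha_k=\binom nk\binom{2n}n^{-1/2}.
\]
Choose $N$ so large that $n\le\beta N$ and $\nu(\Omega)\le r/2$. We have $\sum\alpha_k\le\sqrt{n+1}$, and so $|\sum\alpha_kz^k|\le\sqrt{n+1}\,\kappa^n\le\sqrt{n+1}/P$ off $\Omega$. With probability $(\pi P)^{-n-1}\ge e^{-C\log^2P}$, all of $X_0,\dots,X_n$ are within angle $1/P$ of $1$. In that case $|f|\le2\sqrt{n+1}/P$ off $\Omega$, and
\[
I_P(H)\le\frac r2\log\big(1+(n+1)P\big)+o(1)\le R .
\]

\subsubsection{\textbf{The upper bound for $r<1-\beta$}}
We need Nazarov's form of Tur\'an's lemma \cite{Naz}. There is an absolute $K\ge1$ such that a polynomial $p=\sum c_kz^k$ with at most $m$ non-zero terms satisfies
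\begin{equation}\label{nazarov}
\sum|c_k|\le(K/|E|)^{m-1}\sup_E|p|
\end{equation}
for each $E\subset\T$ of normalised Lebesgue measure $|E|>0$.

Fix $0<\eta\le(1-r)/48$ with $(1-\beta-2\eta)(1-6\eta)>r$. Then fix $a>0$ with $Ke^{-\eta/a}<\eta$. Put
\[
w=P^{-\eta},\qquad q=\lceil a\log P\rceil,\qquad b=\alpha_{(q)} .
\]
Write $f=p+g$, where $p$ contains the $q-1$ largest taps, and let $\sigma^2=\int|g|^2d\nu$.

\emph{Case 1: $b\ge P^{-(1-r)/4}$.} Since $\Gamma\ge P^{1-r}$, each of the $q$ factors in Proposition \ref{many} is at most $P^{-(1-r)/5}$. This gives the claim.

\emph{Case 2: $\sigma\le w^2$.} The moduli of the coefficients of $p$ sum to at least $1/2$. By \eqref{nazarov}, the set $E=\{z\in\T:|p|\le2w\}$ has $|E|\le K(4w)^{1/q}\le\eta$. The real trigonometric polynomial $|p|^2-4w^2$ is non-zero and has degree at most $\beta N$. Each component of $E$ accounts for at least two of its zeros, counted with multiplicity. So $E$ consists of at most $\beta N$ arcs or points, and $\nu(E)\le\eta+\beta$. Also $\nu(|g|\ge w)\le w^2\le\eta$. Thus $\nu(|f|\ge w)\ge1-\beta-2\eta$, and for every choice of phases
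\[
I_P(H)\ge(1-\beta-2\eta)(1-2\eta)\log P>R .
\]

\emph{Case 3: $\sigma>w^2$ and $b<P^{-(1-r)/4}$.} Here $b\le w^{12}$ and $b/\sigma\le w^{10}$, so Lemma \ref{density} applies to $g(z)/\sigma$. Given $p$, the probability that $|f(z)|\le w^3$ is at most $\pi Bw^2\le\eta$. Let $J=\int\min(|f|^2/w^6,1)\,d\nu$. Then $\E_{q-1}J\ge1-\eta$, and Lemma \ref{conc} gives
\[
\Prob(J\le1-2\eta)\le\exp(-\eta^2w^{-12}/8)\le e^{-\log^2P}.
\]
Outside this event, concavity gives $I_P(H)\ge J\log(1+Pw^6)\ge(1-2\eta)(1-6\eta)\log P>R$. \qed

\section{\textbf{On delocalisation of the spectrum}}

\subsection{\textbf{Proof of Theorem \ref{BL}}}

Condition on the phases outside $\Lambda$. Write $X_k=e^{i\theta_k}$ for $k\in\Lambda$, and write $f_\theta$ for $f$. We shall replace the geometric mean over $N$ frequencies by a product over $q$ random frequencies. Their law is chosen to supply the Jacobian for a change of variables in $\theta$.

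Let $\mu$ be the uniform probability on $Y=\T_N\times\T$. For $y=(z,w)\in Y$ put
\[
F_y(\theta)=\operatorname{Re}\big(wf_\theta(z)\big),\qquad u_k(\theta,y)=\operatorname{Re}\big(iwe^{i\theta_k}z^k\big).
\]
Then $\partial F_y/\partial\theta_k=\alpha_ku_k$. For $\mathbf y=(y_1,\dots,y_q)\in Y^q$, with $y_j=(z_j,w_j)$, let
\[
D(\theta,\mathbf y)=\det\big(u_k(\theta,y_j)\big)_{1\le j\le q,\ k\in\Lambda}.
\]

\subsubsection{\textbf{Sampling the frequencies}}
Fix $\theta$. Averaging first in $w$ and then in $z$ shows that $\int u_ku_l\,d\mu=\frac12\delta_{kl}$. Expanding both determinants in $D^2$, we get
\[
\int D^2\,d\mu(y_2)\cdots d\mu(y_q)=\frac{(q-1)!}{2^{q-1}}\sum_{k\in\Lambda}u_k(\theta,y_1)^2 .
\]
For every $z_1$, the last sum has average $q/2$ over $w_1$. Hence $2^qD^2/q!$ is a probability density on $Y^q$, and under it each $z_j$ has law $\nu$. Jensen's inequality gives
\[
\exp\Big(q\int\log\psi(|f_\theta|)\,d\nu\Big)\le\frac{2^q}{q!}\int\prod_{j=1}^q\psi\big(|f_\theta(z_j)|\big)\,D^2\,d\mu^{\otimes q}.
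\]
By monotonicity, $\psi(|f_\theta(z_j)|)\le\psi(F_{y_j}(\theta))$. By Hadamard's inequality, $|D|\le q^{q/2}$. Consequently
\begin{equation}\label{sample}
\prod_{z\in\T_N}\psi\big(|f_\theta(z)|\big)^{q/N}\le\frac{2^qq^{q/2}}{q!}\int\prod_{j=1}^q\psi\big(F_{y_j}(\theta)\big)\,|D(\theta,\mathbf y)|\,d\mu^{\otimes q}(\mathbf y).
\end{equation}

\subsubsection{\textbf{Changing variables}}
Now fix $\mathbf y$. The map $\Phi=(F_{y_1},\dots,F_{y_q})$ from $(\R/2\pi\mathbb Z)^\Lambda$ to $\R^q$ has Jacobian $D\prod_{k\in\Lambda}\alpha_k$. In the $2q$ variables $\cos\theta_k,\sin\theta_k$, the equation $\Phi=t$ consists of $q$ affine equations together with the $q$ quadratic equations of the circles. A solution with $D\ne0$ is a non-singular solution of this system. By B\'ezout's theorem there are at most $2^q$ of them. The area formula therefore yields
\[
\int\prod_{j=1}^q\psi\big(F_{y_j}(\theta)\big)\,|D(\theta,\mathbf y)|\,d\theta\le\frac{2^q\|\psi\|_{L^1}^q}{\prod_{k\in\Lambda}\alpha_k}.
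\]
Integrate \eqref{sample} against $(2\pi)^{-q}d\theta$, and use Tonelli's theorem and $q!\ge(q/e)^q$. The conditional expectation of the left side of \eqref{sample} is at most
\[
\prod_{k\in\Lambda}\frac{2e}{\pi}\cdot\frac{\|\psi\|_{L^1}}{\alpha_k\sqrt q}.
\]
Since $2e/\pi<2$, the theorem follows. \qed

\subsection{\textbf{Proof of Theorem \ref{det}}}

We have to bound $\E M^{-s}$. All constants below are absolute.

\subsubsection{\textbf{Case 1: two large taps}}
Suppose that $\alpha_{(2)}\ge1/10$. For $t>0$, the function $\psi(y)=(|y|+t)^{-s/2}e^{-y^2}$ has $\|\psi\|_{L^1}\le C/(2-s)$. Apply Theorem \ref{BL} to the two largest taps and let $t\downarrow0$. Since $\int|f|^2d\nu=1$, the left side increases to $e^{-2}\E M^{-s}$. This gives the claim.

\subsubsection{\textbf{Case 2: one dominant tap}}
Suppose that $a=\alpha_{(1)}$ satisfies $a^2\ge16/17$. Write $f=aX_kz^k+g$ and condition on $g$. The set $E=\{|g|\ge a/2\}$ has $\nu(E)\le4(1-a^2)/a^2\le1/4$, and $|f|\ge1/3$ off $E$. If $E$ is empty, then $M^{-s}\le9$. Otherwise Jensen's inequality gives
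\[
M^{-s}\le9\exp\Big(2\int_E\log^+\frac1{|f|}\,d\nu\Big)\le\frac9{\nu(E)}\int_E\big(1+|f|^{-1/2}\big)\,d\nu .
\]
For all $v\in\C$ and $t>0$ we have $\Prob(|aX_k+v|\le t)\le Ct$. So the right side has bounded expectation.

\subsubsection{\textbf{Case 3: the remaining profiles}}
Now the four largest taps carry power at most $16/17+3/100<49/50$. By Jensen's inequality and Lemma \ref{density},
\[
\E M^{-s}\le\int\E|f(z)|^{-s}d\nu(z)\le1+\frac{2\pi B}{2-s}.
\]
This completes the proof. \qed

\subsection{\textbf{Proof of Theorem \ref{nc}}}

Proposition \ref{few} already covers the channels \eqref{general}. We need a substitute for Proposition \ref{many}. It comes from the following bound on Monge--Amp\`ere mass \cite{Tay}. If $u$ is smooth and plurisubharmonic on $\C^q$, and $u(c)\le\log(1+|c|^2)+O(1)$, then
\begin{equation}\label{MA}
\int_{\C^q}\det\Big(\frac{\partial^2u}{\partial c_k\partial\bar c_l}\Big)dc\le\int_{\C^q}\frac{dc}{(1+|c|^2)^{q+1}}=\frac{\pi^q}{q!},
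\end{equation}
where $dc$ is Lebesgue measure.

Suppose that $\alpha_{(q)}>0$. Let $\Lambda$ index the $q$ largest taps, and condition on the sum $G$ of the others. For $c\in\C^\Lambda$ put $H_c=G+\sum_{\Lambda}c_kU_k$ and $u(c)=I_P(H_c)$. By concavity, $u(c)\le\log(1+P\|H_c\|_2^2)$, which gives the required growth. Let
\[
A_1=(\Id+PH_cH_c^*)^{-1},\qquad A_2=(\Id+PH_c^*H_c)^{-1}.
\]
Differentiate twice, using $\Id-PH_cA_2H_c^*=A_1$. The complex Hessian of $u$ is the form
\[
v\mapsto P\,\tau(V^*A_1VA_2),\qquad V=\sum_{k\in\Lambda}v_kU_k .
\]
The operator $T:V\mapsto A_1VA_2$ is positive definite for the inner product $\langle V,W\rangle=\tau(W^*V)$. So $u$ is plurisubharmonic. Also $(\log T)V=(\log A_1)V+V\log A_2$.

Let $T_\Lambda$ be the compression of $T$ to the span of the orthonormal system $(U_k)_{k\in\Lambda}$. Jensen's inequality, applied to each vector of an orthonormal eigenbasis of $T_\Lambda$, bounds $\log\det T_\Lambda$ below by the trace of the compression of $\log T$. Since each $U_k$ is unitary,
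\[
\log\det T_\Lambda\ge\sum_{k\in\Lambda}\langle(\log T)U_k,U_k\rangle=q\,(\tau\log A_1+\tau\log A_2)=-2qu(c).
\]
Thus \eqref{MA} implies
\begin{equation}\label{vol}
\int_{\C^\Lambda}e^{-2qu(c)}dc\le\Big(\frac{\pi e}{qP}\Big)^q .
\end{equation}

To return to the torus, take $c_k=(\alpha_k+t_k)X_k$ with $0\le t_k\le(qP)^{-1/2}$. Then $H_c=H+V$ with $P\|V\|_2^2\le1$, and
\[
\Id+PH_c^*H_c\le2(\Id+PH^*H+PV^*V).
\]
By concavity of $\log\det$, we get $u(c)\le\log2+I_P(H)+1$. Restrict \eqref{vol} to these $c$ and use polar coordinates:
\[
\E e^{-2qI_P(H)}\le(2e)^{2q}\Big(\frac{\pi e}{qP}\Big)^q\prod_{k\in\Lambda}\frac{\sqrt{qP}}{2\pi\alpha_k}=\prod_{k\in\Lambda}\frac{2e^3}{\alpha_k\sqrt{qP}} .
\]
If $R\ge1$, apply Markov's inequality and $e^R/P\le2/\Gamma$. If $R<1$, outage implies $I_{P/R}(H)\le I_P(H)/R\le1$. In that case apply Markov's inequality at power $P/R$, and use $R/P\le1/\Gamma$. In both cases
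\[
\Prob(I_P(H)\le R)\le\prod_{k=1}^q\frac{Ce^{3R/2}}{\alpha_{(k)}\sqrt{q\Gamma}} .
\]
Use this when $\alpha_{(q)}^2>\eps^2/(16q\ell)$ and Proposition \ref{few} otherwise, as in Section \ref{mainproof}. This proves the bound on $\widetilde\Pi$.

Now choose $q$ and $\eps$ as in Section \ref{corproof}. As $R\to0$ the factor $e^{3R}$ is bounded, so \eqref{low} holds for $\widetilde\Pi$. For $R=r\log P$ with $r\le1/2$ we obtain the exponent
\[
\frac q2(1-4r)=d(r)-\frac32qr\ge d(r)-\frac94,
\]
because $qr\le1+r$. For $r>1/2$ the claim is trivial, since $d(r)<9/4$. \qed

\section{\textbf{Concluding Remarks}}

\begin{itemize}
\item The positivity theorem of \cite{BF} is about an average over channels. By \eqref{low}, the realised channel itself supports a small rate $R$ with overwhelming probability, whatever $N$ and $\alpha$ are.
\item The upper bounds on $\Pi$ extend, by conditioning, to random amplitudes of total power one with any joint law, provided that they are independent of the phases.
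\item We have not optimised the powers of $\ell$ in Theorem \ref{main}. Theorem \ref{spread} leaves open the point $r=1-\beta$ and, in general, the exact exponents. We also do not know whether the worst-case tradeoff of delay-Doppler channels is exactly $d(r)$.
\end{itemize}

\appendices
\section{Proof of Lemmata \ref{density} and \ref{conc}}

\begin{proof}[Proof of Lemma \ref{density}]
Deal the ordered taps cyclically into five groups. Each group has power at least $\frac15\sum_{k\ge5}\alpha_{(k)}^2\ge1/250$. The characteristic function of the sum at $\xi\in\R^2$ is $\prod_kJ_0(\alpha_k|\xi|)$, where $J_0$ is the Bessel function.

We have $J_0(t)=1-t^2/4+O(t^4)$ near zero, $|J_0(t)|<1$ for $t>0$, and $J_0(t)=O(t^{-1/2})$ at infinity. Hence $|J_0(t)|\le(1+ct^2)^{-1/4}$ for an absolute $c>0$. Apply $\prod(1+x_k)\ge1+\sum x_k$ within each group. The characteristic function is then bounded in modulus by $(1+c|\xi|^2/250)^{-5/4}$. This is integrable on $\R^2$, and Fourier inversion finishes the proof.
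\end{proof}

\begin{proof}[Proof of Lemma \ref{conc}]
The uniform measure on $\R/2\pi\mathbb Z$ satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(F^2)\le2\E|F'|^2$ \cite{W}. By tensorisation and Herbst's argument \cite{Led}, an $L$-Lipschitz function $F$ of independent uniform angles satisfies $\Prob(F\le\E F-t)\le e^{-t^2/(2L^2)}$.

Fix the phases of the $n$ largest taps. Let $H,H'$ correspond to two vectors $\theta,\theta'$ of remaining angles, and let $s_j,s_j'$ be their ordered singular values. Mirsky's inequality states that $\frac1N\sum(s_j-s_j')^2\le\|H-H'\|_2^2$. Together with Cauchy--Schwarz and $\|H\|_2=\|H'\|_2=1$, it gives
\[
|J(\theta)-J(\theta')|\le\frac\lambda N\sum_j|s_j^2-s_j'^2|\le2\lambda\|H-H'\|_2\le2\lambda\,\alpha_{(n+1)}|\theta-\theta'| .
\]
The lemma follows with $L=2\lambda\alpha_{(n+1)}$.
\end{proof}

\end{document}
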